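# Optimal adaptation by Nash games in prioritized multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In prioritized optimization, a design that is Pareto-optimal for primary cost functions under equality constraints is modified in order to reduce secondary ones. Désidéri's continuum of Nash equilibria aims at a secondary gain of order $\varepsilon$ for a primary degradation $O(\varepsilon^2)$. We determine how small the loss of Pareto optimality can be near the initial design, and construct a game that attains this limit. We assume $C^2$ data, regular constraints, a strong second-order sufficient condition on the primary costs, and a descent direction common to the secondary costs. The equilibrium is then unique and depends differentiably on the parameters of the game. For almost every value of the secondary gradients, an explicit continuum reduces all secondary costs linearly, with a loss that is either exactly zero or asymptotic to $(\text{gain})^2/(2\sigma^\star)$. In the latter case no feasible path has a smaller constant. The number $\sigma^\star$ comes from a minimum-norm problem over a truncated convex hull. For the exceptional gradients we obtain two-sided bounds, and the exact constant under further second-order assumptions.

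**KEYWORDS**
multi-objective optimization, prioritized optimization, Nash game, territory splitting, merit function, descent direction

**AMS CLASSIFICATION**
49M 90C 91A

## 1. Introduction

The cost functions of an engineering problem are seldom of equal rank. In the sizing of a structural panel, for instance, mass and strength may be negotiated first, and the response to blast examined only after a compromise has been selected [6]. The designer then holds a point of a Pareto front and wishes to correct further criteria. How should the design be moved, and how much of its Pareto optimality must be given up?

Désidéri [6], and Désidéri and Duvigneau [7], address the first question by a Nash game. The variables are divided between two players according to the eigenvectors of a reduced Hessian. The main result of [6] asserts that a continuum of equilibria issues from the initial design, that a weighted sum of the primary costs varies along it by $O(\varepsilon^2)$, and that the secondary costs decrease with slope at most $-\sigma_B$. Here $\sigma_B$ is the squared minimum norm in a convex hull of scaled partial gradients.

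This result leaves room for improvement in three respects. Firstly, the smoothness of the continuum is assumed. Secondly, the slope formula can fail when the constraints are curved (Appendix A). Thirdly, the $O(\varepsilon^2)$ estimate holds along every smooth feasible arc, so it does not say whether the continuum is a good one.

Related questions arise in optimization over the efficient set, which goes back at least to Benson [1]. Among recent contributions:

- Ye and Liu [16] steer a descent method within the Pareto set, and Varam and AlHajri [15] deflect the gradient of one primary cost so as to guarantee first-order progress on several secondary ones.
- Roy, So and Ma [13] optimize one secondary cost over the Pareto set of strongly convex primary costs. They parameterize this set by the weights, an idea also found in [10].
- Chen et al. [3] treat one secondary cost by penalizing a smoothed form of the merit function of Tanabe, Fukuda and Yamashita [14]. They relate the penalized and constrained problems through Hölder error bounds.

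These works provide algorithms, stationarity conditions and error bounds. To our knowledge, none identifies the least loss of Pareto optimality compatible with a given small reduction of the secondary costs.

We do so here, locally and under Hypotheses A and B below. The game of [6] is modified in two ways: the territories are curved, and the primary weights vary along the continuum. For almost all secondary gradients the resulting continuum is asymptotically optimal among all feasible paths, whether or not these come from a game. The original continuum may exceed the optimal loss by an arbitrarily large factor.

Several ingredients are borrowed. The minimum-norm construction extends that of [5, 9], the convexification by powers is Li's [11], and the loss is the merit function of [14] applied to the logarithms of the costs. For one secondary cost and strongly convex primary costs, the zero-loss case follows from the parameterization in [13]. The contributions are the truncated convex hull, the lower bounds, and their attainment by equilibria.

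Section 2 defines the game and states the theorem, which is proved in Section 3. Section 4 compares the two games on examples solved in closed form.

## 2. Nash-game-based adaptation algorithm

### 2.1. Mathematical problem definition

Let $f_1,\dots,f_M$ be positive cost functions and $c_1,\dots,c_K$ ($0\le K<n$) constraint functions, all $C^2$ near a point $\mathbf x^\star\in\mathbb R^n$. At this point the constraints vanish and their gradients are linearly independent. Throughout, $i\in\{1,\dots,m\}$ indexes the primary costs and $j\in\{m+1,\dots,M\}$ the secondary ones, with $1\le m<M$. Each cost is divided by its value at $\mathbf x^\star$.

Let $T$ be the tangent space to the constraints at $\mathbf x^\star$, with Euclidean norm $|\cdot|$. The feasible designs near $\mathbf x^\star$ are the points $\mathbf x^\star+\xi+\nu(\xi)$, where $\xi\in T$, $\nu(\xi)\perp T$, $\nu(0)=0$ and $D\nu(0)=0$. We identify such a design with $\xi$ and regard the costs as functions on $T$. The constraints then hold automatically, and $f_i(0)=f_j(0)=1$. Put

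$$a_i=\nabla f_i(0),\qquad g_j=\nabla f_j(0),\qquad a_\delta=\sum_i\delta_ia_i,\qquad g_\beta=\sum_j\beta_jg_j .$$

Let $\Sigma_A$ and $\Sigma_B$ be the simplices of primary and secondary convex weights. The initial design is assumed Pareto-stationary, so the compact set

$$\Lambda=\{\alpha\in\Sigma_A:\ a_\alpha=0\}$$

is not empty. Its elements need not be unique or have positive components.

**Hypothesis A.** For every $\alpha\in\Lambda$, the matrix $\sum_i\alpha_i\nabla^2f_i(0)$ is positive definite on $\{z\in T:\ a_i\cdot z=0\text{ whenever }\alpha_i>0\}$.

**Hypothesis B.** The convex hull $\overline U$ of the vectors $g_j$ does not contain $0$.

The matrix in Hypothesis A is the Hessian of the Lagrangian restricted to $T$. This hypothesis is a strong second-order sufficient condition, and it allows nonconvex fronts. Hypothesis B is necessary for a linear decrease of all secondary costs along a $C^1$ arc. It follows from the condition $\sigma_B>0$ of [6].

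Let $V$ be a small closed ball of $T$ centered at $0$. Define the *loss* and the *gain* of a design by

$$\Delta(\xi)=\max_{\eta\in V}\ \min_i\ \ln\frac{f_i(\xi)}{f_i(\eta)},\qquad \Gamma(\xi)=\min_j\big(1-f_j(\xi)\big).\tag{1}$$

Thus $e^{\Delta(\xi)}\ge1$ is the largest factor by which all primary costs can be divided at once. Pareto optimality is understood relative to $V$. We shall see that $\Delta$ does not depend, near $0$, on the small radius chosen. The quantity to be determined is the *price*

$$\Pi=\liminf_{\xi\to0,\ \Gamma(\xi)>0}\ \frac{\Delta(\xi)}{\Gamma(\xi)^2},\tag{2}$$

in which all feasible designs compete.

### 2.2. Truncated convex hull and directional derivatives

Given a positive-definite $H$ on $T$, let $(g,g')=g\cdot H^{-1}g'$ and $\|g\|^2=(g,g)$. The *truncated convex hull* is the compact convex set

$$W=\{\omega\in\overline U:\ (\omega,a_i)\le0\ \ \forall i\}.\tag{3}$$

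**Proposition 2.1.** *For $r\in\mathbb R^{M-m}$, the following are equivalent:*

1. *there exists $\delta\in\mathbb R^m_+$ such that $(g_j,a_\delta)>r_j$ for all $j$;*
2. *$\beta\cdot r<0$ for every $\beta\in\Sigma_B$ such that $g_\beta\in W$.*

*In particular, if $W$ is empty, there exists $\delta\ge0$ with $(g_j,a_\delta)>1$ for all $j$.*

*Proof.* If 1 holds and $g_\beta\in W$, then $\beta\cdot r<(g_\beta,a_\delta)\le0$.

If 1 fails, the convex cone $\{((g_j,a_\delta))_j:\delta\ge0\}$ misses the open convex set $\{s:s_j>r_j\ \forall j\}$. Separation gives $\beta\ne0$ such that $(g_\beta,a_\delta)\le\beta\cdot s$ for all such $\delta$ and $s$. Necessarily $\beta\ge0$, and we normalize it to lie in $\Sigma_B$. Scaling $\delta$ shows that $g_\beta\in W$, and $\delta=0$ gives $\beta\cdot r\ge0$. Hence 2 fails. □

**Proposition 2.2.** *Suppose $W\neq\emptyset$. Let $\omega^\star$ be its element of minimum norm and $\sigma=\|\omega^\star\|^2>0$. There exists $\delta\ge0$ such that*

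$$\min_j\ (g_j,\ \omega^\star+a_\delta)=\sigma.\tag{4}$$

*Proof.* Let $\beta$ minimize $\frac12\|g_\beta\|^2$ over $\Sigma_B$ subject to $(g_\beta,a_i)\le0$ for all $i$, so that $g_\beta=\omega^\star$. The constraints are linear, hence multipliers $\delta\ge0$ and $\lambda\in\mathbb R$ exist. They satisfy $(\omega^\star,a_\delta)=0$ and $(g_j,\omega^\star+a_\delta)\ge\lambda$, with equality when $\beta_j>0$. Summing with weights $\beta_j$ gives $\lambda=\sigma$. □

### 2.3. Preliminary calculations

*Steering functions.* For $\alpha\in\Sigma_A$, $\beta\in\Sigma_B$ and $\rho\ge1$, let

$$F_\alpha=\frac1\rho\sum_i\alpha_if_i^{\,\rho},\qquad G_\beta=\sum_j\beta_jf_j .$$

Then $\nabla F_\alpha(0)=a_\alpha$, and

$$H_\alpha:=\nabla^2F_\alpha(0)=\sum_i\alpha_i\nabla^2f_i(0)+(\rho-1)\sum_i\alpha_ia_ia_i^t .$$

The exponent provides convexity without altering the Pareto set. The next proof is the classical argument for constrained quadratic forms [4].

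**Proposition 2.3.** *For $\rho$ large enough, $H_\alpha$ is positive definite for all $\alpha\in\Lambda$.*

*Proof.* Otherwise there are $\rho_k\to\infty$, $\alpha_k\in\Lambda$ and unit vectors $z_k$ with $z_k\cdot H_{\alpha_k}z_k\le0$. A limit point $(\alpha,z)$ satisfies $\sum_i\alpha_i(a_i\cdot z)^2=0$ and $\sum_i\alpha_i\,z\cdot\nabla^2f_i(0)z\le0$. This contradicts Hypothesis A. □

Fix such a $\rho$. By compactness, we can choose $\mu>0$, the ball $V$, a compact neighborhood $\mathcal A$ of $\Lambda$ in $\Sigma_A$, and $\theta_0>0$, so that

$$H_\alpha\ge2\mu I,\qquad\nabla^2(F_\alpha+\theta G_\beta)\ge\mu I\ \text{ on }V\tag{5}$$

for $\alpha\in\mathcal A$, $\beta\in\Sigma_B$ and $0\le\theta\le\theta_0$.

Let $\bar\xi(\alpha,\beta,\theta)$ minimize $F_\alpha+\theta G_\beta$ over $V$. By (5), $|\bar\xi|\le|a_\alpha+\theta g_\beta|/\mu$. After reducing $\mathcal A$ and $\theta_0$, this minimizer is interior, and it is the only critical point in $V$. We write $y_\alpha$ for its value at $\theta=0$.

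*Constants.* For $\alpha\in\Lambda$, the objects of Section 2.2 with $H=H_\alpha$ carry the subscript $\alpha$. If no $W_\alpha$ is empty, define the finite positive numbers

$$\sigma^\star=\sup_{\alpha\in\Lambda}\ \min_{\omega\in W_\alpha}\|\omega\|_\alpha^2,\qquad\sigma^{\max}=\sup_{\alpha\in\Lambda}\ \max_{\omega\in W_\alpha}\|\omega\|_\alpha^2.\tag{6}$$

In all cases, let

$$\mathcal T=\{-H_\alpha^{-1}a_\delta:\ \alpha\in\Lambda,\ \delta\ge0\},\qquad h=\min_{w\in\mathcal T,\ |w|=1}\ \max_j\ g_j\cdot w,\tag{7}$$

with $h=+\infty$ if $\mathcal T=\{0\}$. The cone $\mathcal T$ is closed and semialgebraic. It describes the directions in which the Pareto set leaves $0$.

**Proposition 2.4.** *One has $h<0$ if and only if some $W_\alpha$ is empty. For fixed primary data, the families $(g_j)$ for which $h=0$ form a set of Lebesgue measure zero.*

*Proof.* The inequality $h<0$ means that $(g_j,a_\delta)_\alpha>0$ for all $j$, for some $\alpha\in\Lambda$ and $\delta\ge0$. Proposition 2.1 with $r=0$ gives the first assertion.

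If $h=0$ is attained at $w$, replacing each $g_j$ by $g_j-\tau w$ makes $h$ negative for every $\tau>0$. The set $\{h=0\}$ is therefore semialgebraic with empty interior, hence negligible. □

*Territory splitting.* For $\alpha\in\mathcal A$ and $\beta\in\Sigma_B$, put

$$e=\frac{H_\alpha^{-1}g_\beta}{g_\beta\cdot H_\alpha^{-1}g_\beta},\qquad\Theta(\xi)=\xi+\big(G_\beta(\xi)-1-g_\beta\cdot\xi\big)e .$$

Then $\Theta(0)=0$ and $D\Theta(0)=I$. Since the parameters range over a compact set, the local inverse $\Theta^{-1}$ exists on a ball of fixed radius. Its derivatives up to order two are jointly continuous in the point and the parameters. The splitting is

$$X(u,v)=\Theta^{-1}(u+v),\qquad u\perp g_\beta,\quad v\in\mathbb Re .$$

Since $g_\beta\cdot\Theta(\xi)=G_\beta(\xi)-1$, we have

$$G_\beta(X(u,v))=1+g_\beta\cdot v.\tag{8}$$

Thus $v$ selects a level set of the secondary steering function, and $u$ a point of that level set.

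### 2.4. Nash game formulation and statement of the theoretical result

A *setting* is a triple $(\alpha,\beta,\theta)$ with $\theta\ge0$. For a given setting and a bound $b>0$, the game is the following:

- *Player A* chooses $u$, with $|u|\le b$, to minimize $F_\alpha(X(u,v))$.
- *Player B* chooses $v$, with $|v|\le b$, to minimize $(F_\alpha+\theta G_\beta)(X(u,v))$.

Let $\mathcal S_0=\Lambda\times\Sigma_B\times\{0\}$.

**Theorem 2.5.** *Under Hypotheses A and B, there exist $b>0$ and a neighborhood $\mathcal S$ of $\mathcal S_0$, among the settings, for which the following hold.*

**(i) Equilibria.** *Each setting in $\mathcal S$ has exactly one Nash equilibrium, whose design is $\bar\xi(\alpha,\beta,\theta)$. This design is $0$ on $\mathcal S_0$ and is a $C^1$ function of the setting ($C^{k-1}$ for $C^k$ data). The simultaneous best-response iteration is a contraction of ratio $1/2$.*

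**(ii) Explicit continuum.** *For each $\alpha\in\Lambda$, the settings (12) below give a $C^1$ continuum of equilibria $\bar\xi_\varepsilon$ with $\bar\xi_0=0$. If $W_\alpha=\emptyset$, then for all small $\varepsilon\geq0$*

$$\Gamma(\bar\xi_\varepsilon)\ge\varepsilon,\qquad\Delta(\bar\xi_\varepsilon)=0 .$$

*Otherwise,*

$$\Gamma(\bar\xi_\varepsilon)=\sigma_\alpha\varepsilon+o(\varepsilon),\qquad\Delta(\bar\xi_\varepsilon)\le\tfrac12\sigma_\alpha\varepsilon^2+o(\varepsilon^2).$$

**(iii) Optimal price.** *If $h<0$, then $\Pi=0$. If $h\ge0$, then:*

- *(a) every sequence $\xi_k\to0$ with $\Gamma(\xi_k)>0$ and $|\xi_k|=O(\Gamma(\xi_k))$ satisfies $\liminf\Delta(\xi_k)/\Gamma(\xi_k)^2\ge1/(2\sigma^\star)$;*
- *(b) if $h>0$, then $\Pi=1/(2\sigma^\star)$, some $\alpha\in\Lambda$ has $\sigma_\alpha=\sigma^\star$, and $\Delta/\Gamma^2\to\Pi$ along its continuum;*
- *(c) either Pareto-optimal designs with positive gain accumulate at $0$, and $\Pi=0$, or*

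$$\frac1{2\sigma^{\max}}\le\Pi\le\frac1{2\sigma^\star}.$$

**(iv) Completeness.** *For every feasible $\xi$ near $0$, some equilibrium $\bar\xi=O(|\xi|)$ satisfies $\Delta(\bar\xi)\le\Delta(\xi)$ and $f_j(\bar\xi)\le f_j(\xi)$ for all $j$.*

**(v) Analytic data.** *If the data are real-analytic, then for any value of $h$ there is a continuous path of settings issuing from $\mathcal S_0$ along which $\Gamma>0$ after the origin and $\Delta/\Gamma^2\to\Pi$. If $\Pi=0$, it can be chosen with $\Delta\equiv0$.*

By Proposition 2.4, the explicit continuum with the best $\alpha$ is therefore optimal for almost all secondary gradients. Part (c) also gives the exact value $\Pi=1/(2\sigma^\star)$ when each $W_\alpha$ is a single point, unless a gain is available at zero loss.

**Remark 1.** If Hypothesis A is not assumed, one may apply the convexity fix of [6] and add $\frac c2|\mathbf x-\mathbf x^\star|^2$ to each primary cost. Hypothesis A holds for the modified costs when $c$ is large. Part (ii) then gives compatibility and a linear decrease of all secondary costs. It also gives the estimate $f_A^+=1+O(\varepsilon^2)$ for the steering function of [6], whose gradient on $T$ vanishes at $0$. The qualitative conclusions of [6] thus hold for the present game whenever $\sigma_B>0$, with no smoothness hypothesis on the continuum. The statements on $\Delta$ then refer to the modified costs (see Section 4.4).

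## 3. Convergence rate

### 3.1. Compatibility and uniqueness of the equilibrium

**Proposition 3.1.** *Part (i) holds.*

*Proof.* By (8), $G_\beta$ does not depend on $u$. Both players therefore minimize the single function

$$\Phi=(F_\alpha+\theta G_\beta)\circ\Theta^{-1},$$

evaluated at $u+v$. This is a potential game in the sense of [12].

On $\mathcal S_0$ we have $\nabla F_\alpha(0)=0$, and hence $\nabla^2\Phi(0)=H_\alpha$. For $b$ and $\mathcal S$ small, $\nabla^2\Phi$ therefore differs from $H_\alpha$ by at most $\mu/2$ in operator norm on the whole strategy set. The two territories are conjugate for $H_\alpha$, because $H_\alpha e$ is parallel to $g_\beta$. Consequently

$$\nabla^2\Phi\ge\mu I,\qquad|u'\cdot\nabla^2\Phi\,v'|\le\tfrac\mu2|u'|\,|v'|\qquad(u'\perp g_\beta,\ v'\in\mathbb Re).$$

In particular, best responses are unique. Let $u_1,u_2$ be the best responses to $v_1,v_2$. Adding their variational inequalities gives

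$$\big(\nabla\Phi(u_1+v_1)-\nabla\Phi(u_2+v_2)\big)\cdot(u_1-u_2)\le0 .$$

Integrating the Hessian along the segment, we obtain $\mu|u_1-u_2|^2\le\frac\mu2|u_1-u_2|\,|v_1-v_2|$. The same argument applies to Player B. The best-response map is thus a contraction of ratio $1/2$ for the norm $\max(|u|,|v|)$, and the equilibrium exists and is unique.

The point $\bar\xi$ vanishes on $\mathcal S_0$. After reducing $\mathcal S$, the point $\Theta(\bar\xi)$ lies in the strategy set. It is critical for the convex function $\Phi$, so it is the equilibrium. Its regularity follows from the implicit function theorem applied to

$$\nabla F_\alpha(\bar\xi)+\theta\nabla G_\beta(\bar\xi)=0.\tag{9}$$

□

The equilibrium thus minimizes a weighted sum. What remains is to choose the weights, and to show that no other design does better.

### 3.2. Variation of the primary cost functions

For $\alpha\in\mathcal A$ and $\xi\in V$, let

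$$E_\alpha(\xi)=\frac1\rho\ln\frac{F_\alpha(\xi)}{F_\alpha(y_\alpha)} .$$

The point $y_\alpha$ is critical for $F_\alpha$, and $\rho F_\alpha(y_\alpha)\to1$ as $\alpha$ approaches $\Lambda$. Taylor's formula therefore gives, as $\alpha'\to\alpha\in\Lambda$ and $\xi\to0$,

$$E_{\alpha'}(\xi)=\big(\tfrac12+o(1)\big)\,(\xi-y_{\alpha'})\cdot H_\alpha(\xi-y_{\alpha'}).\tag{10}$$

The next result is a local form, for nonconvex costs, of the dual representation of the merit function in [14].

**Proposition 3.2.** *One has $\Delta(\xi)\le E_\alpha(\xi)$ for all $\xi\in V$ and $\alpha\in\mathcal A$. For $\xi$ near $0$, equality holds for some $\alpha(\xi)\in\mathcal A$, with $y_{\alpha(\xi)}=O(|\xi|)$ and $\operatorname{dist}(\alpha(\xi),\Lambda)\to0$ as $\xi\to0$.*

*Proof.* Let $\eta$ attain the maximum in (1), and write $\Delta=\Delta(\xi)$. Then $f_i(\eta)\le e^{-\Delta}f_i(\xi)$ for all $i$. Hence

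$$F_\alpha(y_\alpha)\le F_\alpha(\eta)\le e^{-\rho\Delta}F_\alpha(\xi),$$

which is the inequality.

For a fixed element of $\Lambda$, the steering function is strongly convex with its minimum at $0$, and it is no larger at $\eta$ than at $\xi$. Thus $\eta=O(|\xi|)$. In particular, for $\xi$ small, $\eta$ is interior to $V$, and reducing the radius of $V$ does not change $\Delta$ near $0$.

The first-order condition for the max-min problem gives $\lambda\in\Sigma_A$ such that

$$\sum_i\lambda_i\frac{\nabla f_i(\eta)}{f_i(\eta)}=0,\qquad f_i(\eta)=e^{-\Delta}f_i(\xi)\quad\text{whenever }\lambda_i>0 .$$

Choose $\alpha\in\Sigma_A$ proportional to $(\lambda_if_i(\eta)^{-\rho})_i$. Then $\nabla F_\alpha(\eta)=0$ and $F_\alpha(\xi)=e^{\rho\Delta}F_\alpha(\eta)$. The first identity gives $a_\alpha=O(|\eta|)$, so $\alpha$ approaches $\Lambda$ by compactness. Hence $\alpha\in\mathcal A$ and $\eta=y_\alpha$, and the second identity reads $\Delta=E_\alpha(\xi)$. □

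Each $y_\alpha$ is Pareto-optimal, being the unique minimizer of $F_\alpha$. Conversely, every design near $0$ with zero loss is of this form.

**Proposition 3.3.** *If $\alpha_k\to\alpha\in\Lambda$, $t_k>0$ and $y_{\alpha_k}/t_k\to w$, then $w=-H_\alpha^{-1}a_\delta$ for some $\delta\ge0$.*

*Proof.* Expanding $\nabla F_{\alpha_k}(y_{\alpha_k})=0$ at the origin gives

$$a_{\alpha_k}+H_\alpha y_{\alpha_k}=o(|y_{\alpha_k}|).\tag{11}$$

Divide by $t_k$, and use the fact that the finitely generated cone $\{a_\delta:\delta\ge0\}$ is closed. □

### 3.3. Variation of the secondary cost functions along the continuum

Fix $\alpha\in\Lambda$.

- If $W_\alpha=\emptyset$, take $\delta$ from the last assertion of Proposition 2.1, any $\beta$, and $\theta_1=0$.
- Otherwise, take $\delta$ from Proposition 2.2, $\beta$ such that $g_\beta=\omega_\alpha^\star$, and $\theta_1=1$.

The continuum is defined by the settings

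$$\alpha(\varepsilon)=\frac{\alpha+\varepsilon\delta}{1+\varepsilon\sum_i\delta_i},\qquad\beta(\varepsilon)=\beta,\qquad\theta(\varepsilon)=\theta_1\varepsilon.\tag{12}$$

**Proposition 3.4.** *Part (ii) holds.*

*Proof.* Differentiating (9) and using $a_\alpha=0$, we get

$$\bar\xi_\varepsilon=-\varepsilon H_\alpha^{-1}(a_\delta+\theta_1g_\beta)+o(\varepsilon),\qquad y_{\alpha(\varepsilon)}=-\varepsilon H_\alpha^{-1}a_\delta+o(\varepsilon).$$

Hence

$$1-f_j(\bar\xi_\varepsilon)=\varepsilon\,(g_j,\ a_\delta+\theta_1g_\beta)_\alpha+o(\varepsilon).$$

In the first case, each of these slopes exceeds $1$, and $\bar\xi_\varepsilon=y_{\alpha(\varepsilon)}$ has zero loss.

In the second case, the smallest slope is $\sigma_\alpha$ by (4). Moreover $\bar\xi_\varepsilon-y_{\alpha(\varepsilon)}=-\varepsilon H_\alpha^{-1}\omega^\star_\alpha+o(\varepsilon)$. Proposition 3.2 and (10) give $\Delta(\bar\xi_\varepsilon)\le\frac12\sigma_\alpha\varepsilon^2+o(\varepsilon^2)$. □

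### 3.4. Optimality of the rate

**Proposition 3.5.** *Part (iii) holds.*

*Proof.* If $h<0$, Propositions 2.4 and 3.4 give $\Pi=0$. Assume $h\ge0$. Then no $W_\alpha$ is empty, and (ii) gives $\Pi\le1/(2\sigma^\star)$.

Consider any sequence $\xi_k\to0$ with $t_k=\Gamma(\xi_k)>0$ and $\Delta(\xi_k)/t_k^2\to L<\infty$. Put $\alpha_k=\alpha(\xi_k)$ and $y_k=y_{\alpha_k}$. We pass to subsequences freely, and may assume $\alpha_k\to\alpha\in\Lambda$. By Proposition 3.2 and (10), the vectors $(\xi_k-y_k)/t_k$ are bounded. They converge to some $z$, and

$$L=\tfrac12\,z\cdot H_\alpha z .$$

Since $f_j(\xi_k)\le1-t_k$, the mean value theorem yields

$$f_j(y_k)\le1+t_k\big(r_j+o(1)\big),\qquad r_j:=-1-g_j\cdot z.\tag{13}$$

By the Cauchy–Schwarz inequality,

$$|\omega\cdot z|\le\sqrt{2L}\,\|\omega\|_\alpha\qquad(\omega\in T).\tag{14}$$

*(a)* Suppose $|\xi_k|=O(t_k)$. Then $y_k/t_k$ is bounded, and by Proposition 3.3 it converges to some $w=-H_\alpha^{-1}a_\delta$ with $\delta\ge0$. From (13), $g_j\cdot w\le-1-g_j\cdot z$ for all $j$. Take the convex combination that produces $\omega_\alpha^\star$:

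$$-1-\omega_\alpha^\star\cdot z\ \ge\ \omega_\alpha^\star\cdot w\ =\ -(\omega_\alpha^\star,a_\delta)_\alpha\ \ge\ 0 .$$

The last inequality holds because $\omega_\alpha^\star\in W_\alpha$. By (14),

$$L\ge\frac1{2\sigma_\alpha}\ge\frac1{2\sigma^\star}.\tag{15}$$

*(b)* Suppose $h>0$. If $|y_k|/t_k\to\infty$ along a subsequence, a limit $w$ of $y_k/|y_k|$ lies in $\mathcal T$ by Proposition 3.3. It satisfies $g_j\cdot w\le0$ for all $j$ by (13), contrary to $h>0$. Thus $|\xi_k|=O(t_k)$ automatically. Applied to a sequence with $L=\Pi$, inequality (15) gives

$$\Pi\ge\frac1{2\sigma_\alpha}\ge\frac1{2\sigma^\star}\ge\Pi .$$

Equality holds throughout, and (ii) shows that the continuum attached to this $\alpha$ attains $\Pi$.

*(c)* Suppose $\Pi<1/(2\sigma^{\max})$, and take a sequence with $L=\Pi$. By (14), $\omega\cdot z>-1$ for every $\omega\in W_\alpha$. This says that $\beta\cdot r<0$ whenever $g_\beta\in W_\alpha$. Proposition 2.1 provides $\delta\ge0$ with $(g_j,a_\delta)_\alpha>r_j$ for all $j$. Let

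$$\alpha_k'=\frac{\alpha_k+t_k\delta}{1+t_k\sum_i\delta_i}.$$

The map $\alpha'\mapsto y_{\alpha'}$ is $C^1$, so $y_{\alpha_k'}=y_k-t_kH_\alpha^{-1}a_\delta+o(t_k)$. Together with (13), this gives

$$f_j(y_{\alpha'_k})\le1+t_k\big(r_j-(g_j,a_\delta)_\alpha+o(1)\big)<1$$

for all $j$ and large $k$. The designs $y_{\alpha_k'}$ are Pareto-optimal, have positive gain and tend to $0$. □

**Remark 2.** There is no intermediate regime. If $\Delta=o(\Gamma^2)$ along some sequence tending to $0$ with positive gain, then a positive gain is available at exactly zero loss, arbitrarily close to the initial design.

### 3.5. Completeness of the family of equilibria

**Proposition 3.6.** *Parts (iv) and (v) hold.*

*Proof.* Given $\xi$ near $0$, let $\alpha=\alpha(\xi)$. Let $\hat\xi$ minimize $F_\alpha$ over the compact set $\{\eta\in V:f_j(\eta)\le f_j(\xi)\ \forall j\}$, which contains $\xi$. Then

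$$\Delta(\hat\xi)\le E_\alpha(\hat\xi)\le E_\alpha(\xi)=\Delta(\xi).$$

Strong convexity gives $|\hat\xi-y_\alpha|=O(|\xi-y_\alpha|)$. Hence $\hat\xi=O(|\xi|)$, and $\hat\xi$ is interior to $V$.

The Fritz John conditions provide nonnegative multipliers, not all zero, with

$$\lambda_0\nabla F_\alpha(\hat\xi)+\sum_j\lambda_j\nabla f_j(\hat\xi)=0 .$$

By Hypothesis B, there is $\gamma>0$ such that $|\sum_j\lambda_j\nabla f_j|\ge\gamma\sum_j\lambda_j$ near $0$. Thus $\lambda_0>0$, and we take $\lambda_0=1$. Write $\lambda_j=\theta\beta_j$ with $\beta\in\Sigma_B$. Then $\theta\le|\nabla F_\alpha(\hat\xi)|/\gamma$, which tends to $0$ with $\xi$. The setting $(\alpha,\beta,\theta)$ therefore approaches $\mathcal S_0$, and $\hat\xi$ solves (9). It is the equilibrium of that setting, which proves (iv).

For (v), we use two facts from [8]. Sets defined by first-order formulas from polynomials and restricted analytic functions are globally subanalytic. Moreover, every point in the closure of such a set is the origin of a continuous arc otherwise contained in the set.

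Take $\mathcal S$ compact and semialgebraic. The set

$$\mathcal Z=\{(s,L)\in\mathcal S\times\mathbb R:\ \Gamma(\bar\xi(s))>0,\ \ \Delta(\bar\xi(s))=L\,\Gamma(\bar\xi(s))^2\}$$

is globally subanalytic. Apply the construction of (iv) to a sequence that realizes $\Pi$. The resulting equilibria tend to $0$ and have no larger ratios $\Delta/\Gamma^2$, so they also realize $\Pi$. Hence the closure of $\mathcal Z$ contains a point $(s_0,\Pi)$ with $s_0\in\mathcal S_0$, and the arc issuing from it is the required path. If $\Pi=0$, Remark 2 allows the same argument with $\mathcal Z\cap\{L=0\}$. □

### 3.6. The exceptional case

When $h=0$, a displacement of order $\sqrt\Gamma$ along the Pareto set may contribute to the gain. Square-root behavior of this kind is familiar in perturbation theory when multipliers are not unique [2]. Its effect on the price can be computed.

Assume that the data are $C^3$, that $\Lambda=\{\alpha\}$ with all $\alpha_i>0$, and that $h\ge0$. We drop the subscript $\alpha$. The cone $\{a_\delta:\delta\ge0\}$ is now the span of the $a_i$, so $\mathcal T$ is a subspace and $W=\overline U\cap\mathcal T^\perp$.

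The map $\delta\mapsto a_\delta$ is injective on $\{\sum_i\delta_i=0\}$, since $\Lambda$ is a single interior point. A linear change of the weight parameters thus turns $\alpha'\mapsto y_{\alpha'}$ into a $C^2$ parameterization $Y(w)=w+O(|w|^2)$ of the Pareto set, with $w\in\mathcal T$. Define quadratic forms $Q_j$ by

$$f_j(Y(w))=1+g_j\cdot w+Q_j(w)+o(|w|^2),$$

and put

$$Q_\beta=\sum_j\beta_jQ_j,\qquad\mathcal B=\{\beta\in\Sigma_B:g_\beta\in W\},\qquad\mathcal D=\{w\in\mathcal T:g_j\cdot w\le0\ \forall j\}.$$

**Proposition 3.7.** *Under these assumptions, suppose that $\max_{\beta\in\mathcal B}Q_\beta(w)>0$ for every nonzero $w\in\mathcal D$. Then*

$$\Pi=\frac1{2\tau_\star^2},\qquad\tau_\star=\max_{w\in\mathcal D}\ \min_{\beta\in\mathcal B}\ \big(\|g_\beta\|-Q_\beta(w)\big).\tag{16}$$

*Proof.* The inner minimum is continuous in $w$, positive at $0$, and tends to $-\infty$ as $|w|\to\infty$ in $\mathcal D$. Hence $\tau_\star$ is attained and positive.

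*Lower bound.* Take the sequence of Proposition 3.5 with $L=\Pi$, and write $y_k=Y(w_k)$. By (13), for all $j$ and all $\beta\in\mathcal B$,

$$g_j\cdot w_k\le O(|w_k|^2+t_k),\qquad Q_\beta(w_k)+o(|w_k|^2)\le t_k\big(-1-g_\beta\cdot z+o(1)\big).$$

If $|w_k|^2/t_k\to\infty$ along a subsequence, a limit of $w_k/|w_k|$ lies in $\mathcal D$ and has $Q_\beta\le0$ for all $\beta\in\mathcal B$. This is excluded. We may thus assume $w_k/\sqrt{t_k}\to w\in\mathcal D$. With $s=\sqrt{2\Pi}$, inequality (14) gives

$$1\le s\|g_\beta\|-Q_\beta(w)\qquad(\beta\in\mathcal B).$$

The assumption on the forms rules out $s=0$. Dividing by $s$ and using $w/\sqrt s$ in (16), we get $1/s\le\tau_\star$.

*Upper bound.* Let $w$ attain $\tau_\star$. Since $\|g_\beta\|=\max\{-g_\beta\cdot z:z\cdot Hz\le1\}$, the minimax theorem gives $z$ with $z\cdot Hz\le1$ and

$$-g_\beta\cdot z-Q_\beta(w)\ge\tau_\star\qquad(\beta\in\mathcal B).$$

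Fix $0<\tau<\tau_\star$ and apply Proposition 2.1 to $r_j=g_j\cdot z+Q_j(w)+\tau$. It provides $w'=-H^{-1}a_\delta\in\mathcal T$ with $g_j\cdot w'<-r_j$ for all $j$. For $\xi_t=Y(\sqrt t\,w+tw')+tz$ and small $t>0$,

$$f_j(\xi_t)-1=\sqrt t\,g_j\cdot w+t\big(g_j\cdot w'+Q_j(w)+g_j\cdot z\big)+o(t)\le-\tau t .$$

Proposition 3.2 and (10) give $\Delta(\xi_t)\le\frac12t^2+o(t^2)$. Thus $\Pi\le1/(2\tau^2)$, and we let $\tau\to\tau_\star$. □

## 4. Illustration of the optimal approach

In the first three examples, $n=2$, there is no constraint, $\mathbf x^\star=0$, and

$$f_1=\exp\big(x_1+\tfrac12|\mathbf x|^2\big),\qquad f_2=\exp\big(-x_1+\tfrac12|\mathbf x|^2\big).$$

The Pareto set is the segment $|x_1|\le1$, $x_2=0$. Passing from $\mathbf x$ to $(x_1,0)$ lowers both logarithms by $x_2^2/2$ and reaches this set. Hence $\Delta=x_2^2/2$ near $0$.

With $\rho=1$, we have $\Lambda=\{(\frac12,\frac12)\}$, $H=\operatorname{diag}(2,1)$ and $W=\overline U\cap\{\omega_1=0\}$. The splitting of [6] assigns $x_2$ to Player B, and its equilibria remain on the axis $x_1=0$, whatever the convexity constant.

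### 4.1. A gain at zero loss

Let $f_3=1-x_1-x_2$. The continuum of [6] has $\Delta=\Gamma^2/2$. Here $W$ is empty, and the continuum (12) has $\Delta\equiv0$.

### 4.2. An unavoidable loss

Let $f_3=1-x_1-\kappa x_2$ and $f_4=1+x_1-x_2$, with $-1<\kappa\le1$. Then $h=1$, and $W$ consists of the single point $(0,-\frac{1+\kappa}2)$. Therefore

$$\Pi=\frac2{(1+\kappa)^2}.$$

For $\kappa>0$, the continuum of [6] has $\Delta/\Gamma^2=1/(2\kappa^2)$. Its ratio to the optimum is unbounded as $\kappa\to0$. For $\kappa\le0$ one has $\sigma_B=0$ and that continuum yields no gain, while (12) remains optimal.

### 4.3. Sharpness of the two-sided bound

Let $f_3=1-x_2-x_1^2$ and $f_4=1-2x_2+\kappa x_1^2$, with $\kappa>0$. Then $h=0$, $\sigma^\star=1$ and $\sigma^{\max}=4$. Proposition 3.7 gives

$$\tau_\star=\max_w\ \min(1+w^2,\ 2-\kappa w^2)=\frac{\kappa+2}{\kappa+1},\qquad\Pi=\frac12\Big(\frac{\kappa+1}{\kappa+2}\Big)^2 .$$

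This price is attained on the parabola $x_2=(1+\kappa)x_1^2$. As $\kappa$ varies, the gradients are unchanged and $\Pi$ sweeps the whole interval $(\frac18,\frac12)$. Neither constant in (iii)(c) can therefore be improved for these gradients, and the restriction $|\xi_k|=O(\Gamma(\xi_k))$ in (iii)(a) cannot be removed when $h=0$.

### 4.4. Role of the second-order hypothesis

Let $f_1=e^{x_1}$, $f_2=\exp(-x_1+x_1x_2+x_2^4)$ and $f_3=1-x_1$. The origin is locally Pareto-optimal, but Hypothesis A fails.

Consider a design with $x_1=t>0$ and $x_2=O(t)$. The competitor $(t-\frac15t^{4/3},\,-\frac12t^{1/3})$ lowers $\ln f_1$ by $\frac15t^{4/3}$, and $\ln f_2$ by $(\frac7{16}-\frac15+o(1))\,t^{4/3}$. Hence $\Delta\ge\frac15\Gamma^{4/3}$ for small $t$. No $C^1$ arc with linear gain has a quadratic loss, although the weighted sum of the primary costs varies by $O(t^2)$. Hypothesis A cannot simply be omitted from (ii).

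## 5. Conclusion and perspective

Under Hypotheses A and B, the $O(\varepsilon^2)$ estimate of prioritized optimization has been replaced by an optimal local law. For almost all secondary gradients, either the secondary costs can be reduced linearly while the design remains exactly Pareto-optimal, or the least loss is asymptotic to $\Gamma^2/(2\sigma^\star)$. Both outcomes are realized by an explicit continuum of Nash equilibria. When the primary weights are unique, its parameters are obtained from one linear or quadratic program on the gradients and Hessians at the initial design.

The analysis is local and restricted to equality constraints. When $h=0$, some truncated hull has more than one point, and Proposition 3.7 does not apply, the price is bounded but not given by a formula. A continuum attaining it still exists for analytic data. Natural next steps are the treatment of inequality constraints without slack variables, and of the error introduced by surrogate models.

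## Appendix A. Linear territories and curved constraints

The slope formula of [6] relies on its estimate (50), according to which the displacement of Player A is of second order. Curvature of the constraints can invalidate this estimate. Take $n=3$, $m=K=1$, $\mathbf x^\star=0$, and

$$f_1=1+x_3+x_1^2+\tfrac12x_2^2+\tfrac12x_3^2,\qquad c_1=x_3-x_1x_2,\qquad f_2=1+4x_1+x_2 .$$

Both $f_1$ and the Lagrangian $f_1-c_1$ are strongly convex, so no convexity fix is needed. The reduced Hessian of [6] is $\operatorname{diag}(2,1,0)$. With a one-dimensional territory, Player B controls $x_2$ and minimizes $(1-\varepsilon)f_1+\varepsilon f_2$, and $\sigma_B=1$. The two optimality conditions give

$$x_2=-\frac\varepsilon{1-\varepsilon},\qquad x_1=-\frac{x_2}{2+x_2^2}.$$

Thus $f_2=1+\varepsilon+O(\varepsilon^2)$: the secondary cost increases, whereas the predicted slope is $-1$.

In the present construction,

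$$H=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad g_2=(4,1),\qquad\sigma^\star=g_2\cdot H^{-1}g_2=10 .$$

The continuum (12) gives $f_2=1-10\varepsilon+o(\varepsilon)$, at the optimal price $\Pi=1/20$.
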